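# Retaining Spectral Zeros in Port-Hamiltonian Loewner Models: A Sharp Error Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much accuracy can be lost when a port-Hamiltonian Loewner model has to take its spectral zeros from the original system. Consider a strictly passive system of degree $n$ with distinct spectral zeros and positive-real characteristic values $\sigma_j$. For $1\le q\le k<n$, we show that full matrix samples at $k$ suitable spectral zeros give a relative error $O(\sigma_{q+1}^{(k-q+1)/n})$. At most $2q$ further zeros are needed if the model has to be real. The exponent cannot be improved, even for scalar systems. For two ports, we show that no such bound holds when the samples are taken only along the zero directions.

## 1. Introduction

We consider real, strictly passive systems

$$\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),$$

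whose $m\times m$ transfer function $Z(s)$ has McMillan degree $n$. The open right half-plane is denoted by $\mathbb C_+$, the transpose and conjugate transpose by $M^{\mathsf T}$ and $M^{\mathsf H}$, and positive definiteness by $M\succ0$. We write $Z^\sim(s):=Z(-\bar s)^{\mathsf H}$, and $\|\cdot\|_\infty$ is the supremum of the spectral norm on the imaginary axis.

Antoulas [1] and Sorensen [2] showed that interpolation at a subset of the spectral zeros preserves passivity. Benner, Goyal and Van Dooren [3] obtain a port-Hamiltonian realization directly from such data. For a circuit of order 200, they observe that an accurate model of order 13 has spectral zeros quite unlike the original ones. This raises a question: *do the spectral zeros have to move, and what is the cost of keeping them?*

Selection rules for spectral zeros are proposed in [4, 5], and it is observed in [6] that tuning the zeros and interpolation points can give much better models. Positive-real balanced truncation, which does not keep the zeros, has a gap-metric error bound that is linear in the neglected characteristic values [7]. To our knowledge, the error of the best subset of spectral zeros has not been bounded in these terms. We show that the linear dependence is replaced by the power $(k-q+1)/n$ of $\sigma_{q+1}$, provided the $k$ retained zeros are sampled in all directions.

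The paper is organized as follows. Section 2 recalls the Loewner construction. In Section 3, we bound its error from both sides by Hankel singular values. This is used in Section 4 to select the spectral zeros. Section 5 shows that the resulting exponent is sharp, and that keeping the zero directions as well can prevent any progress. Two examples and a summary follow.

## 2. Passive Systems and Their Loewner Models

A proper rational $Z$ is *strictly passive* if its poles are in the open left half-plane and $\Phi:=Z+Z^\sim$ is positive definite on the imaginary axis, including infinity. Its *spectral zeros* $\lambda_1,\dots,\lambda_n$ are the zeros of $\Phi$ in $\mathbb C_+$. Throughout, the original system is real and its spectral zeros are distinct. Reduced models may be complex.

The Kalman–Yakubovich–Popov inequality of a minimal realization has extremal solutions $0\prec X_-\prec X_+$. They are the stabilizing and antistabilizing solutions of the associated Riccati equation [8]. The *characteristic values* $1>\sigma_1\ge\dots\ge\sigma_n>0$ are the square roots of the eigenvalues of $X_-X_+^{-1}$.

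**Definition 2.1.** The *relative error* between strictly passive $Z$ and $\widehat Z$ is

$$d(Z,\widehat Z):=\sup_\omega\frac{t(\omega)}{\sqrt{1+t(\omega)^2}},\qquad t(\omega):=\big\|\big(\Phi^{-1/2}(Z-\widehat Z)\widehat\Phi^{-1/2}\big)(\imath\omega)\big\|.$$

For $m=1$, this is the supremum of the reflection coefficient $|Z-\widehat Z|/|Z+\overline{\widehat Z}|$.

Let $(\Lambda,R,W)$ be a triple of matrices, with the spectrum of $\Lambda$ in $\mathbb C_+$, such that the solution of $\mathbb L\Lambda+\Lambda^{\mathsf H}\mathbb L=R^{\mathsf H}W+W^{\mathsf H}R$ is positive definite. Its *Loewner model* is

$$\widehat Z(s)=D+(DR-W)(s\mathbb L-\widehat A)^{-1}\widehat B,\qquad \widehat B=-W^{\mathsf H}-R^{\mathsf H}D,\quad \widehat A=\mathbb L\Lambda+\widehat BR. \tag{1}$$

For diagonal $\Lambda$, this is the port-Hamiltonian model of [3, Algorithm 1], which is real for self-conjugate data. It is unchanged if the triple is replaced by $(Q^{-1}\Lambda Q,RQ,WQ)$.

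We have $\widehat A+\widehat A^{\mathsf H}=-R^{\mathsf H}(D+D^{\mathsf T})R$. An eigenvector of the pencil for an imaginary eigenvalue would lie in $\ker R$, and that eigenvalue would then belong to $\Lambda$. Hence the pencil is asymptotically stable. Moreover,

$$\widehat\Phi=V^\sim(D+D^{\mathsf T})V,\qquad V=I+R(s\mathbb L-\widehat A)^{-1}\widehat B,\qquad \det V=\frac{\det(sI-\Lambda)}{\det(sI-\mathbb L^{-1}\widehat A)}.$$

Thus $\widehat Z$ is strictly passive and its spectral zeros are eigenvalues of $\Lambda$. If $\Lambda x=\lambda x$, then $(\lambda\mathbb L-\widehat A)x=-\widehat BRx$, and therefore

$$\widehat Z(\lambda)Rx=Wx,\qquad V(\lambda)Rx=0. \tag{2}$$

**Definition 2.2.** For distinct $\nu_1,\dots,\nu_k\in\mathbb C_+$, let $Z_\nu$ be the model (1) with

$$\Lambda=\operatorname{diag}(\nu_jI_m),\qquad R=[I_m,\dots,I_m],\qquad W=[Z(\nu_1),\dots,Z(\nu_k)].$$

We write $Z_J$ if the points are $\lambda_j$, $j\in J$. The *tangential* model $Z_J^{\rm tan}$ uses only the data $(\lambda_j,r_j,Z(\lambda_j)r_j)$, $j\in J$, where $r_j\neq0$ is a zero direction, i.e. $\Phi(\lambda_j)r_j=0$.

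In both cases $\mathbb L$ is a Pick matrix of $Z$, so it is positive definite. The orders are at most $m|J|$ and $|J|$, respectively, and the two models coincide for $m=1$.

Finally, let $\chi$ be a rational matrix bounded on the imaginary axis. Its *Hankel singular values* are those of its part with poles in $\mathbb C_+$. The largest one is

$$\|\chi\|_\Gamma=\sup\frac1{2\pi}\Big|\int_{\mathbb R}(y^{\mathsf T}\chi x)(\imath\omega)\,d\omega\Big|, \tag{3}$$

where $x,y$ range over rational unit vectors of $H^2(\mathbb C_+)$. We use the following classical facts.

**Theorem 2.1** (Glover [9]).

1. The $L^\infty$ distance from $\chi$ to the rational matrices with at most $q$ poles in $\mathbb C_+$, counted by McMillan degree, is its $(q+1)$-st Hankel singular value. It is attained, and by a real function if $\chi$ is real.
2. A stable, strictly proper $L$ satisfies $\|L\|_\infty\le2\sum_j\sqrt{\lambda_j(\mathcal P\mathcal Q)}$, where $\mathcal P,\mathcal Q$ are its Gramians.

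## 3. The Error of a Loewner Model

Let $D_s$ and $D_a$ be the symmetric and skew-symmetric parts of $D$. The substitution $Z\mapsto D_s^{-1/2}(Z-D_a)D_s^{-1/2}$ commutes with the construction of $Z_\nu$ and preserves $\lambda_j$, $\sigma_j$ and $d$. We may therefore assume $D=I$.

In this section, $(A,B,C)$ denotes a minimal realization of $S:=(Z-I)(Z+I)^{-1}$. It has the same storage functions as $Z$, so $X_\pm$ are the extremal solutions of

$$A^{\mathsf H}X+XA+C^{\mathsf H}C+XBB^{\mathsf H}X=0. \tag{4}$$

Put $X:=X_-$, $G:=(X_+-X_-)^{-1}$, $F:=A+BB^{\mathsf T}X$ and $\widetilde C:=CX^{-1}$. The eigenvalues of $F$ are the $-\lambda_j$. We choose coordinates in which $X^{-1}+G=I$. Then $X_-X_+^{-1}=G$, and (4) gives

$$FG+GF^{\mathsf T}+BB^{\mathsf T}=0,\qquad F+F^{\mathsf T}+\widetilde C^{\mathsf T}\widetilde C=0. \tag{5}$$

Consequently,

$$\psi(s):=B^{\mathsf T}(-sI-F^{\mathsf T})^{-1}\widetilde C^{\mathsf T}$$

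has simple poles $\lambda_j$ and Hankel singular values $\sigma_j$. It is a version of Fuhrmann's bounded-real characteristic function [10]. For a family of points $\nu$, we write $b_\nu(s):=\prod_j(s-\nu_j)/(s+\bar\nu_j)$.

**Theorem 3.1.** Let $\gamma_1\ge\dots\ge\gamma_n\ge0$ be the Hankel singular values of $b_\nu\psi$. Then $\gamma_j\le\sigma_j$ for all $j$, and

$$\gamma_1\le d(Z,Z_\nu)\le2\sum_j\gamma_j .$$

The proof uses the chain matrix of Nevanlinna–Pick theory [11]. The function $L$ below is the bounded-real analogue of the residual system in the Riccati ADI iteration [12, 13].

*Proof. Step 1: the data.* Let $\Lambda=\operatorname{diag}(\nu_jI_m)$ and $E=[I_m,\dots,I_m]$. Let $T$ have the blocks $T_j=(\nu_jI-F)^{-1}B$, and put $U:=E+B^{\mathsf T}XT$ and $Y:=CT$. Then

$$T\Lambda-FT=BE,\qquad T\Lambda-AT=BU. \tag{6}$$

Hence $Y_j=S(\nu_j)U_j$. Each block $U_j$ is invertible, because $U_jv=0$ implies $T_jv=0$ and then $v=0$. So $Z_\nu$ is the model of the triple $(\Lambda,(U-Y)/2,(U+Y)/2)$. With $P:=2\mathbb L$, its Cayley transform is

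$$\widehat S=Y(sP-P\Lambda+U^{\mathsf H}U)^{-1}U^{\mathsf H},\qquad P\Lambda+\Lambda^{\mathsf H}P=U^{\mathsf H}U-Y^{\mathsf H}Y. \tag{7}$$

Let $\Sigma\succ0$ solve $\Sigma\Lambda+\Lambda^{\mathsf H}\Sigma=E^{\mathsf H}E$. By (4) and (6), the solution of the Lyapunov equation in (7) is $P=\Sigma+T^{\mathsf H}XT$.

*Step 2: the error as a norm.* Define

$$M(s):=I-\begin{bmatrix}Y\\U\end{bmatrix}(sI-\Lambda)^{-1}P^{-1}\begin{bmatrix}Y^{\mathsf H}&-U^{\mathsf H}\end{bmatrix}.$$

By (7), $M$ is $\operatorname{diag}(I,-I)$-unitary on the imaginary axis, and $\widehat S=M_{12}M_{22}^{-1}$. From (6) we get $Y-SU=C(sI-A)^{-1}T(sI-\Lambda)$. With $N:=TP^{-1}T^{\mathsf H}$ and $K:=I-C(sI-A)^{-1}NC^{\mathsf T}$, this yields

$$[I,\,-S]\,M=K\,[I,\,-L],\qquad L:=C(sI-A-NC^{\mathsf T}C)^{-1}(B-TP^{-1}U^{\mathsf H}).$$

On the imaginary axis, it follows that

$$I-SS^{\mathsf H}=K(I-LL^{\mathsf H})K^{\mathsf H},\qquad M_{22}^{\mathsf H}(I-\widehat S^{\mathsf H}\widehat S)M_{22}=I,\qquad (S-\widehat S)M_{22}=KL.$$

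The Cayley transform turns $t(\omega)$ into $\|(I-SS^{\mathsf H})^{-1/2}(S-\widehat S)(I-\widehat S^{\mathsf H}\widehat S)^{-1/2}\|$. By the three identities above, this equals $\|(I-LL^{\mathsf H})^{-1/2}L\|$. Hence $d(Z,Z_\nu)=\|L\|_\infty<1$.

*Step 3: a realization of $L$.* Put $f:=1/b_\nu$. For $m=1$, the identity $\Lambda-\Sigma^{-1}E^{\mathsf H}E=-\Sigma^{-1}\Lambda^{\mathsf H}\Sigma$ and the determinant lemma give $f(s)=1-E(\Lambda-sI)^{-1}\Sigma^{-1}E^{\mathsf H}$. For general $m$, these matrices are Kronecker products with $I_m$. Therefore

$$B_\nu:=f(F)B=B-T\Sigma^{-1}E^{\mathsf H}.$$

By (6), the matrix $\widehat G:=T\Sigma^{-1}T^{\mathsf H}$ satisfies $F\widehat G+\widehat GF^{\mathsf T}=B_\nu B_\nu^{\mathsf H}-BB^{\mathsf T}$. So the controllability Gramian of $(F,B_\nu)$ is

$$G_\nu:=f(F)Gf(F)^{\mathsf H}=G-\widehat G.$$

The part of $b_\nu\psi$ with poles in $\mathbb C_+$ is $B_\nu^{\mathsf H}(-sI-F^{\mathsf T})^{-1}\widetilde C^{\mathsf T}$. Hence the $\gamma_j^2$ are the eigenvalues of $G_\nu\preceq G$, which proves $\gamma_j\le\sigma_j$.

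Next, we have $(I+\widehat GX)TP^{-1}=T\Sigma^{-1}$, $XA+C^{\mathsf T}C=-F^{\mathsf T}X$ and $AX^{-1}=F+GF^{\mathsf T}$. These give

$$(I+\widehat GX)(B-TP^{-1}U^{\mathsf H})=B_\nu,$$

$$(I+\widehat GX)(sI-A-NC^{\mathsf T}C)X^{-1}=s(I-G_\nu)-F-G_\nu F^{\mathsf T}.$$

With $X_\nu:=(I-G_\nu)^{-1}$, the function $L$ thus has the realization $(A_\nu,B_\nu,C_\nu)$, where

$$A_\nu=(F+G_\nu F^{\mathsf T})X_\nu=F-B_\nu B_\nu^{\mathsf H}X_\nu,\qquad C_\nu=\widetilde CX_\nu .$$

By (5) and the Lyapunov equation for $G_\nu$, the matrix $X_\nu$ solves (4) for this realization. An eigenvector of $A_\nu$ for an eigenvalue in $\overline{\mathbb C}_+$ would be annihilated by $B_\nu^{\mathsf H}X_\nu$, contradicting the stability of $F$. So $A_\nu$ is asymptotically stable.

*Step 4: the bounds.* By continuity, we may assume that no $\nu_j$ is a spectral zero, so that $G_\nu\succ0$. The stabilizing and antistabilizing solutions of (4) for $L$ are then $X_\nu$ and $X_\nu^+:=X_\nu+G_\nu^{-1}=X_\nu G_\nu^{-1}$. The observability and controllability Gramians of $L$ are at most $X_\nu$ and $(X_\nu^+)^{-1}$. Theorem 2.1(2) gives the upper bound.

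If $\|L\|_\infty<\gamma<1$, the bounded real lemma provides a Hermitian $\Xi$ with

$$A_\nu^{\mathsf H}\Xi+\Xi A_\nu+C_\nu^{\mathsf H}C_\nu+\gamma^{-2}\Xi B_\nu B_\nu^{\mathsf H}\Xi=0.$$

Both $\Xi$ and $\gamma^{-2}\Xi$ make the left side of (4) negative semidefinite. By extremality, $X_\nu\preceq\Xi\preceq\gamma^2X_\nu^+$, which means $\gamma_1\le\gamma$. ∎

## 4. Selection of the Spectral Zeros

Write $b_J$ for the Blaschke product with zeros $\lambda_j$, $j\in J$. By Theorem 3.1, we have to make $\|b_J\psi\|_\Gamma$ small. The idea is to keep a fraction $\theta$ of every spectral zero, to add one zero near each pole $\mu_i$ of a best approximant of $\psi$, and then to round. The reduction to a vertex in Step 2 below is a standard device of discrepancy theory [14].

We use the pseudo-hyperbolic metric $\rho(a,b):=|a-b|/|a+\bar b|<1$ on $\mathbb C_+$.

**Lemma 4.1.** Let $\mu_1,\dots,\mu_q\in\mathbb C_+$, let $k<n$, and let $\theta>0$ satisfy $\theta n+q<k+1$. There are index sets $\mathcal U\neq\emptyset$ and $J$, with $|J|=k$ and $J^c\subset\mathcal U$, such that the numbers

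$$d_i:=\min_{j\in\mathcal U}\rho(\mu_i,\lambda_j),\qquad a_{ij}:=\max\{\rho(\mu_i,\lambda_j),d_i\},\qquad c_{il}:=\max\{\rho(\mu_i,\mu_l),d_i\}$$

are positive and satisfy

$$d_i\prod_{j\in J}a_{ij}\le(6q)^q\prod_{j=1}^na_{ij}^\theta\prod_{l=1}^qc_{il},\qquad i=1,\dots,q. \tag{8}$$

If the family $\mu$ is self-conjugate, the same holds with a self-conjugate $J$ of size at most $k+2q$.

*Proof. Step 1: a fractional selection.* Start with the weights $x_j=\theta$. For one unit of time, let every $\mu_l$ supply weight at unit rate, shared equally among its nearest points $\lambda_j$ with $x_j<1$. At the end, $\sum x_j=\theta n+q<n$, so $\mathcal U:=\{j:x_j<1\}$ is nonempty. If $\mu_i=\lambda_j$, then $x_j$ has reached 1. Hence $d_i>0$.

If $\lambda_j$ received weight from $\mu_l$, then $\rho(\mu_l,\lambda_j)\le d_l\le d_i+\rho(\mu_i,\mu_l)$. Thus $a_{ij}\le3c_{il}$, and therefore

$$\prod_ja_{ij}^{x_j}\le3^q\prod_ja_{ij}^\theta\prod_lc_{il}. \tag{9}$$

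*Step 2: a vertex.* Minimize $\sum y_j$ over $y\in[0,1]^n$, subject to $y_j=1$ for $j\notin\mathcal U$ and to the $q$ linear constraints

$$\sum_j(y_j-x_j)\log a_{ij}\le0,\qquad i=1,\dots,q.$$

An optimal vertex $y$ satisfies (9) in place of $x$, and $\sum y_j<k+1$. Its set $\mathcal F\subset\mathcal U$ of fractional coordinates has at most $q$ elements.

*Step 3: rounding.* Suppose $\mathcal F\ne\emptyset$, and consider the at most $2q$ points $\mu_i$ and $\lambda_j$, $j\in\mathcal F$. Let $u(a,b)$ be the minimum, over all chains of these points from $a$ to $b$, of the largest $\rho$-step. Then $u$ is an ultrametric and $u\le\rho\le2qu$. Its balls are nested or disjoint, so $\mathcal F$ can be ordered in such a way that every ball meets it in an interval.

Form the partial sums of $y$ in this order, and let $\mathcal F'$ consist of the indices at which the integer part increases. Then $|\mathcal F'|=\lfloor\sum_{\mathcal F}y_j\rfloor\le q-1$. Moreover, every interval $\mathcal I$ satisfies

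$$|\mathcal F'\cap\mathcal I|\ge\sum_{j\in\mathcal I}y_j-1.$$

Fix $i$, and put $u_j:=u(\mu_i,\lambda_j)$ and $u_*:=\min_{\mathcal F}u_j$. Apply the last inequality to $\mathcal I=\{j\in\mathcal F:u_j\le t\}$ and integrate against $dt/t$ over $[u_*,1]$. This gives $u_*\prod_{\mathcal F'}u_j\le\prod_{\mathcal F}u_j^{y_j}$. Since $d_i\le2qu_*$, and $a_{ij}=\rho(\mu_i,\lambda_j)$ on $\mathcal U$, we obtain

$$d_i\prod_{j\in\mathcal F'}a_{ij}\le(2q)^q\prod_{j\in\mathcal F}a_{ij}^{y_j}.$$

This also holds if $\mathcal F=\mathcal F'=\emptyset$. So $J:=\{j:y_j=1\}\cup\mathcal F'$ satisfies (8) and $|J|\le k$. Adding indices preserves (8).

In the self-conjugate case, $x$ is invariant under conjugation. In Step 2 we use one variable per conjugacy class, and then round the at most $q$ fractional variables up. This gives (8) with $|J|<k+1+2q$. ∎

**Theorem 4.1.** Let $Z$ be a real, strictly passive $m\times m$ transfer function of degree $n$ with distinct spectral zeros. Let $1\le q\le k<n$ and $\theta=(k-q+1)/n$. Then there is a set $J$ with $|J|=k$ such that

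$$d(Z,Z_J)\le c_q\,k^{q-1}\,\sigma_1^{1-\theta}\sigma_{q+1}^{\theta}+2\sum_{j>q}\sigma_j,\qquad c_q:=12q(60q^2)^q. \tag{10}$$

The same bound holds for a self-conjugate $J$ with $|J|\le k+2q$, for which $Z_J$ is real.

*Proof.* There are finitely many sets $J$, so it suffices to prove (10) for each $0<\theta<(k-q+1)/n$ and pass to the limit.

By Theorem 2.1(1), there are real rational $h_0,h_1$ with $\|\psi-h_0\|_\infty=\sigma_1$ and $\|\psi-h_1\|_\infty=\sigma_{q+1}$. Here $h_0$ is stable and $h_1$ has at most $q$ poles in $\mathbb C_+$. Let $\mu_1,\dots,\mu_q$ be these poles, padded with the point 1 if necessary. Take $J$ from either part of Lemma 4.1, so that $|J|\le3k$. The functions

$$g:=b_\mu(h_1-h_0),\qquad v:=b_\mu b_Jb_{J^c}(\psi-h_1)$$

are stable, with norms at most $2\sigma_1$ and $\sigma_{q+1}$. We have

$$b_J(\psi-h_0)=\chi_1+\chi_2,\qquad \chi_1:=\frac{b_Jg}{b_\mu},\quad\chi_2:=\frac{v}{b_\mu b_{J^c}}. \tag{11}$$

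In particular, $\|b_J\psi\|_\Gamma\le\|\chi_1\|_\Gamma+\sigma_{q+1}$.

We estimate $\|\chi_1\|_\Gamma$ by moving the integral in (3) to the boundary of the union of the discs

$$\Delta_l:=\{s:\rho(s,\mu_l)<d_l/(4qk)\},\qquad l=1,\dots,q.$$

Let $\Omega$ be a component of this union. Among the discs forming $\Omega$, let $\Delta_i$ have the largest radius. Then $\rho(s,\mu_i)\le d_i/(2k)$ on $\overline\Omega$, and hence, on $\overline\Omega$,

$$\rho(s,\lambda_j)\le\Big(1+\frac1{2k}\Big)a_{ij}\quad(j\in J),\qquad \rho(s,\lambda_j)\ge\Big(1-\frac1{2k}\Big)a_{ij}\quad(j\notin J). \tag{12}$$

For $s\in\partial\Omega$ and every $l$, we have $d_l\le4qk\,\rho(s,\mu_l)$. Therefore

$$c_{il}\le d_l+\rho(\mu_i,\mu_l)\le(4qk+1)\rho(s,\mu_l)+c_{il}/2,$$

which gives

$$\rho(s,\mu_l)\ge c_{il}/(10qk). \tag{13}$$

By (12), the left side of (11) is analytic on $\overline\Omega$. In the integral over $\partial\Omega$, we may thus use either $\chi_1$ or $-\chi_2$. Let $m_1,m_2$ be the maxima of their norms on $\partial\Omega$. Since $|J|\le3k$ and $\theta n\le k$, the factors $1\pm1/(2k)$ in (12) contribute at most $2e^{3/2}<9$ to $m_1^{1-\theta}m_2^\theta$. With (13) and (8), we find

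$$\min(m_1,m_2)\le18\,\sigma_1^{1-\theta}\sigma_{q+1}^\theta\,\frac{(10qk)^q\prod_{j\in J}a_{ij}}{\prod_{j=1}^na_{ij}^\theta\prod_lc_{il}}\le\frac{18(60q^2k)^q}{d_i}\,\sigma_1^{1-\theta}\sigma_{q+1}^\theta .$$

For unit vectors $x,y\in H^2$, we have

$$\frac1{2\pi}\int_{\rho(s,\mu)=t}\|x\|\,\|y\|\,|ds|\le t.$$

Indeed, in the variable $z=(s-\mu)/(s+\bar\mu)$, the function $x\sqrt{ds/dz}$ is a unit vector of $H^2$ of the disc, and its quadratic means increase with the radius. The same holds for $y$, and the Cauchy–Schwarz inequality applies.

Each disc of $\Omega$ therefore contributes at most $\min(m_1,m_2)\,d_i/(4qk)$. Summing over all $q$ discs, we obtain

$$\gamma_1=\|b_J\psi\|_\Gamma\le\sigma_{q+1}+\tfrac92(60q^2)^qk^{q-1}\sigma_1^{1-\theta}\sigma_{q+1}^\theta\le6(60q^2)^qk^{q-1}\sigma_1^{1-\theta}\sigma_{q+1}^\theta .$$

Finally, Theorem 3.1 gives $d(Z,Z_J)\le2q\gamma_1+2\sum_{j>q}\sigma_j$. ∎

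**Remark 4.1.** The bound does not depend on $m$ or on the separation of the spectral zeros. For $k=q$, the exponent is the familiar $1/n$ from the perturbation of polynomial roots. Each further zero raises it by $1/n$. We have not tried to optimize $c_q$.

## 5. Limitations of Retained Zeros and Zero Directions

### 5.1. Sharpness of the exponent

The next result applies to every strictly passive model that takes its spectral zeros from $Z$, whether or not it interpolates. In particular, it applies to $Z_J$. Put

$$g_k:=\prod_{l=1}^{q-1}\frac{\sin(\pi(k+1-l)/n)}{\sin(\pi l/n)}.$$

This expression is log-concave in $k\in[q-1,n-1]$ and equals 1 at both ends, so $g_k\ge1$. For $k\le n/2$, the inequalities $2x/\pi\le\sin x\le x$ give $g_k\ge(2/\pi)^{q-1}\binom k{q-1}$.

**Theorem 5.1.** Let $1\le q<n$ and $0<\varepsilon<1$. There are real, scalar, strictly passive functions $Z$, of degree $n$ with distinct spectral zeros, and $Z_0$, of degree at most $q$, such that

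$$\|Z-1\|_\infty\le\tfrac12,\qquad\|Z-Z_0\|_\infty\le\varepsilon,\qquad\sigma_{q+1}\le\varepsilon,$$

and such that the following holds for all $q\le k<n$. Every strictly passive $\widehat Z$ of degree at most $k$, all of whose spectral zeros are spectral zeros of $Z$, satisfies

$$d(Z,\widehat Z)\ge\tfrac1{25}(1-\varepsilon^{1/n})^q\,g_k\,\varepsilon^{(k-q+1)/n}. \tag{14}$$

If $q=1$, it also satisfies

$$d(Z,\widehat Z)\ge\tfrac1{50}\big(\varepsilon^{k/n}-4\varepsilon\big). \tag{15}$$

*Proof.* We use the variable $z=(s-1)/(s+1)$. On the unit circle, let $\|\cdot\|_W$ be the sum of the moduli of the Fourier coefficients. This norm is submultiplicative and dominates the supremum norm. Put $\delta:=\varepsilon^{1/n}$, $\zeta_l:=e^{\imath\pi(2l-q-1)/n}$, and

$$h(z):=\frac{(1-\delta)^qz^q}{4\prod_{l=1}^q(1-\delta\zeta_lz)},\qquad p(z):=\big(1+(-1)^q\varepsilon z^n\big)h(z).$$

Both functions are real. The $\zeta_l$ are distinct and satisfy $\zeta_l^n=(-1)^{q+1}$. So $p$ is a polynomial of degree $n$, namely the Taylor polynomial of $h$. Hence

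$$\|p\|_W\le\|h\|_W\le\tfrac14,\qquad\|h-p\|_W\le\varepsilon/4.$$

Let $u:=1+\Re p$ and $u_0:=1+\Re h$. Let $\Pi:=\prod_{j=1}^n|1-\tau_jz|^2$, where the $\tau_j$ are small, distinct, positive numbers. Define real stable functions $Z$ and $Z_0$ by

$$\Re Z=\Pi/u,\qquad\Re Z_0=1/u_0\qquad\text{on }|z|=1.$$

Both are strictly passive, and $Z_0$ has degree at most $q$. For small $\tau$ there is no cancellation, so $Z$ has degree $n$ and spectral zeros $z=\tau_j$. A real stable function has the same $W$-norm as its real part. Since $\|1/u\|_W$ and $\|1/u_0\|_W$ are at most $4/3$, we get, as $\tau\to0$,

$$\|Z-1\|_W\le\tfrac13+o(1),\qquad\|Z-Z_0\|_W\le\tfrac49\varepsilon+o(1).$$

Let $V$ be the stable minimum-phase factor of $\Phi$. The $\sigma_j$ are the Hankel singular values of the phase function $V^\sim/V=(Z+Z^\sim)/V^2$, see [15]. The function $(Z+Z_0^\sim)/V^2$ has at most $q$ poles in $\mathbb C_+$, and $|V|^2=\Phi\ge1$ on the axis. Hence $\sigma_{q+1}\le\|Z-Z_0\|_\infty\le\varepsilon$.

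Now let $\widehat Z$ be as in the statement, and put $d:=d(Z,\widehat Z)$. Then $\Re\widehat Z=\widehat\Pi/w$, where $\widehat\Pi$ is a product of at most $k$ factors $|1-\tau_jz|^2$, and $w$ lies in the space $\mathcal T_k$ of trigonometric polynomials of degree at most $k$. The definition of $d$ implies

$$\frac{1-d}{1+d}\le\frac{\Re Z}{\Re\widehat Z}\le\frac{1+d}{1-d}.$$

With $c:=(1-d^2)/(1+d^2)$, this gives $|u\widehat\Pi/\Pi-cw|\le2d\,u\widehat\Pi/\Pi$. Therefore, uniformly in $\widehat Z$,

$$\operatorname{dist}_\infty(u,\mathcal T_k)\le\tfrac52d+o(1). \tag{16}$$

This distance is at least the modulus of the $(k+1)$-st Fourier coefficient of $u$. By the Gaussian binomial theorem, that coefficient is $\frac18(1-\delta)^qg_k\delta^{k-q+1}$. This proves (14) for small $\tau$.

For $q=1$, we integrate against $z^{-k-1}(1-\delta/z)^{-2}$. This function annihilates $\mathcal T_k$, has mean modulus $1/(1-\delta^2)$, and its product with $u_0$ has mean $(1-\delta)\delta^k/(8(1-\delta^2)^2)$. Thus $\operatorname{dist}_\infty(u,\mathcal T_k)\ge\delta^k/16-\varepsilon/4$, and (15) follows from (16) for small $\tau$. ∎

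**Remark 5.1.** Fix $q\le k<n$. Let $\mathcal E(\varepsilon)$ be the supremum of $\min_{|J|=k}d(Z,Z_J)$ over all scalar systems as in Theorem 4.1 with $\sigma_{q+1}\le\varepsilon$. By (10) and (14), $\mathcal E(\varepsilon)$ has exact order $\varepsilon^{(k-q+1)/n}$ as $\varepsilon\to0$. For $k\le n/2$, the lower and upper limits of

$$\frac{\mathcal E(\varepsilon)}{k^{q-1}\,\varepsilon^{(k-q+1)/n}}$$

lie between positive constants that depend only on $q$. So the factor $k^{q-1}$ is also sharp in this range.

### 5.2. Retaining the zero directions

By [3], the data along the zero directions at all $n$ spectral zeros reproduce $Z$. We now show that any $n-1$ of them may give essentially nothing beyond the feed-through term.

**Theorem 5.2.** Let $Z_0(s):=\operatorname{diag}\big(\frac{2s+4}{2s+1},1\big)$. For every $n\ge2$ and $\varepsilon>0$, there is a real, strictly passive $2\times2$ function $Z$ of degree $n$, with distinct spectral zeros, such that

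$$\|Z-Z_0\|_\infty\le\varepsilon,\qquad\sigma_2\le\varepsilon,\qquad\|Z_J^{\rm tan}-I_2\|_\infty\le\varepsilon\quad\text{whenever }|J|<n.$$

In particular, $\|Z-Z_J^{\rm tan}\|_\infty\ge3-2\varepsilon$ for all these $J$.

*Proof.* Take $D=I_2$. Let $\Lambda_\eta$ be the $n\times n$ upper bidiagonal matrix with diagonal $(1,\dots,1)$ and superdiagonal $(1,\dots,1,\eta)$. With the unit vectors $e_1,e_2\in\mathbb R^2$, put

$$R_0:=[e_2,0,\dots,0,e_1],\qquad W_0:=[e_2,0,\dots,0,2e_1].$$

For $\eta=0$, we have $\mathbb L=\operatorname{diag}(\mathbb L_1,2)$. Here $\mathbb L_1\succ0$, since it is the Gramian of an observable Jordan block. The model (1) equals $Z_0$, and its first $n-1$ states are unobservable.

Near this triple, the model depends continuously on the data in the $H^\infty$ norm. The stabilizing solutions of the Riccati equation and of its dual are also continuous. They equal $X_-$ and $X_+^{-1}$ when the realization is minimal, and the first has rank one at $(\Lambda_0,R_0,W_0)$. Hence the first two inequalities hold for all minimal models in a neighborhood of that triple. Fix $\eta\ne0$ such that $(\Lambda_\eta,R_0,W_0)$ lies in the interior of this neighborhood.

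Call a real triple *generic* if $\Lambda$ has distinct eigenvalues $\lambda_j$, the realization (1) is minimal, and no $-\lambda_j$ is a pole. These conditions fail only on an algebraic set. That set is proper, as is shown by the spectral data of $\operatorname{diag}(Z,1)$ with $Z$ from the proof of Theorem 5.1. So there are generic triples $(\Lambda,R,W)$ converging to $(\Lambda_\eta,R_0,W_0)$.

Let $Z$ be the model of such a triple. By (2), its spectral data are $(\lambda_j,Rx_j,Wx_j)$, where the $x_j$ are the eigenvectors of $\Lambda$. Thus $Z_J^{\rm tan}$ is the model of $(Q^{\mathsf H}\Lambda Q,RQ,WQ)$, where $Q$ is an orthonormal basis of $\operatorname{span}\{x_j:j\in J\}$. Its Loewner matrix is $Q^{\mathsf H}\mathbb LQ$, which stays uniformly positive definite.

Every limit point of $Q$ spans a proper invariant subspace of $\Lambda_\eta$. Since $\Lambda_\eta$ has a single Jordan chain, this subspace is spanned by the first $|J|$ coordinate vectors. There $W_0$ and $R_0$ agree. Hence $(W-R)Q\to0$, and (1) shows that $Z_J^{\rm tan}\to I_2$ uniformly on the axis. There are finitely many $J$, and $\|Z_0-I_2\|_\infty=3$. ∎

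For the same systems, Theorem 4.1 shows that a single full matrix sample at a suitable spectral zero gives an error $O(\varepsilon^{1/n})$. The failure is therefore caused by the directions.

## 6. Illustrative Examples

### 6.1. A first-order system

Let $Z(s)=(2s+4)/(2s+1)$, so that $S(s)=3/(4s+5)$, $\lambda_1=1$ and $\sigma_1=1/3$. Sampling at $\nu=2$ gives

$$Z_\nu(s)=1+\frac{39}{20s+25},\qquad\gamma_1=\sigma_1\,\rho(1,2)=\frac19 .$$

The relative error is attained at $\omega=0$ and equals $9/41$. It lies between $\gamma_1$ and $2\gamma_1$, in agreement with Theorem 3.1.

### 6.2. A system of order 200

Take $n=200$ and $\varepsilon=10^{-8}$, which are the order and the truncation tolerance of the large example in [3]. Theorem 5.1 with $q=1$ provides a system within $10^{-8}$ of a strictly passive system of order one. By (15), every strictly passive model of order at most 13 that takes its spectral zeros from this system has a relative error above $6\cdot10^{-3}$. To reach $10^{-8}$, such a model needs order at least 157.

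This is a worst-case system with clustered spectral zeros, and the numbers do not describe the circuit of [3]. They show that computing new spectral zeros from a reduced model, as is done there, cannot in general be replaced by any rule for selecting the old ones.

## 7. Conclusions

We have studied port-Hamiltonian Loewner models that keep $k$ of the $n$ distinct spectral zeros of a strictly passive system. With full matrix samples, the best selection has an error $O(\sigma_{q+1}^{(k-q+1)/n})$, and this exponent is exact already for one port. With samples along the zero directions only, every proper selection can fail for a two-port system arbitrarily close to order one. Our bound for real models uses up to $2q$ additional zeros, and it would be interesting to determine the exact exponent for self-conjugate selections of at most $k$ zeros.
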